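# The Label Complexity of Maximum Margin Coresets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many labels are needed to build a maximum margin coreset from unlabeled data. The learner must label a set whose SVM leaves the margin empty, up to a factor $1-\epsilon$, on the whole pool. If $G$ is the ratio of radius to margin, some set of $O(G^2/\epsilon)$ examples always does this. We show that finding one takes $\Theta(\min\{G^2/\epsilon^2,\;G^4/\epsilon\})$ labels in the worst case. The upper bound is attained by the standard heuristic of querying the example closest to the decision boundary. The lower bound holds for every randomized query strategy, so that heuristic is optimal. We also give a batch version with the same label bound and an extension to structured outputs.

## 1 Introduction

Support vector machines come with a simple method for active learning. Train on the labeled examples, query the unlabeled example closest to the hyperplane, and repeat [TK02; CCS00; SC00]. A natural time to stop is when no unlabeled example remains inside the margin [SC00].

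Har-Peled, Roth and Zimak [HRZ07] analyzed this method with coresets. Let the data have radius $R$ and margin $\rho^*$, and let $G=R/\rho^*$. When labels are known, they show that adding the worst example at each step gives a $(1-\epsilon)$-approximate margin after $O(G^2/\epsilon)$ steps. An active learner cannot see which example is worst, and their bound for it is $O(G^2/\epsilon^2)$.

In this paper we ask what it really costs not to know the labels. The extra factor could come from the analysis, from the query rule, or from the problem itself. The worst-case number of labels turns out to be of order

$$Q(G,\epsilon)=\frac{G^2}{\epsilon}\cdot\min\Big\{\frac1\epsilon,\;G^2\Big\}.$$

So no strategy avoids the extra factor $1/\epsilon$ while $\epsilon\ge 1/G^2$, and below that threshold the factor stops growing.

In Section 3 we prove the upper bound for the closest example rule. We also analyze the full algorithm of [HRZ07], which verifies that the error is at most $\eta$. At constant confidence it uses $O(Q+G^2/\eta)$ labels in expectation, where the earlier bound was $O(\frac{G^2}{\epsilon^2\eta}\log\frac G\epsilon)$. In Section 4 we prove matching lower bounds for all query strategies. In Section 5 we show that the $O(Q)$ labels can be requested in at most $G^2+1$ batches, however small $\epsilon$ is. Section 6 treats structured outputs.

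## 2 Preliminaries

The learner sees a finite pool $U\subset\mathbb R^d$ and may query the label $y(x)\in\{-1,1\}$ of any $x\in U$. Let $R=\max_{x\in U}\|x\|$. As in [HRZ07], hyperplanes pass through the origin, and the labeled pool has maximum margin $\rho^*>0$. From now on $G$ is any upper bound on $R/\rho^*$. Our algorithms do not need to know it.

For a separable labeled set $C\subseteq U$, let $w(C)$ be the shortest vector with $y(x)\,w\cdot x\ge1$ for all $x\in C$, so that $w(\emptyset)=0$. This is the SVM of $C$, and its margin on $C$ is $1/\|w(C)\|$. We call $w\cdot x$ the *score* of $x$.

**Definition 2.1 (Coreset [HRZ07])** A set $C\subseteq U$ is a *coreset* if the hyperplane of $w(C)$ has margin at least $(1-\epsilon)\rho^*$ on the labeled pool.

Finding a coreset can take $\Omega(|U|)$ labels, because one negative example can hide among the positive ones. The active algorithm of [HRZ07] guarantees the part of the definition that can be checked without further labels.

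**Definition 2.2 (Apparent coreset)** A set $C\subseteq U$, with its true labels, is an *apparent coreset* if $|w(C)\cdot x|\ge1-\epsilon$ for all $x\in U$.

Every example then lies at distance at least $(1-\epsilon)\rho^*$ from the hyperplane. If the hyperplane makes no errors, $C$ is a coreset. A *learner* makes adaptive, possibly random, queries and returns any subset of the examples it has queried. In particular, it may discard labels.

We use two standard facts. Put $\Phi(C)=R^2\|w(C)\|^2$, which is at most $G^2$ for true labels. If $C\subseteq C'$, then $w(C')$ is feasible for $C$, so $w(C)\cdot(w(C')-w(C))\ge0$. Hence, for all $x\in U$,

$$\big(w(C')\cdot x-w(C)\cdot x\big)^2\le R^2\|w(C')-w(C)\|^2\le\Phi(C')-\Phi(C).\tag{1}$$

Second, there are multipliers $\lambda_x\ge0$ with

$$w(C)=\sum_{x\in U}\lambda_x\,y(x)\,x,\tag{2}$$

where $\lambda_x>0$ only if $x\in C$ and $y(x)\,w(C)\cdot x=1$.

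## 3 Closest Example Active Learning

Figure 1 restates the active algorithm of [HRZ07] with an explicit sample size for verification. The parameters $\epsilon,\eta,\delta$ lie in $(0,1)$.

```
Algorithm ACTIVE CORESET SVM
INPUT:  pool U, parameters ε, η, δ
OUTPUT: an apparent coreset C
begin
  C = ∅, k = 0
  Repeat
    Let x minimize |w(C)·x| over U
    if |w(C)·x| < 1 − ε
      Query x and add it to C
    else (verification)
      k = k + 1
      Query up to T_k = ⌈ln(2k²/δ)/η⌉ independent uniform
        examples of U \ C, stopping at the first error of w(C)
      if an error was found, add that example to C
      else return C
end
```
*Figure 1: The closest example rule with verification. If $C=U$, verification finds no error.*

### 3.1 Analysis

The closest example need not be the worst one, because a badly misclassified example looks safe. However, such an example cannot enter the working set until $\Phi$ has grown by $1$. Until then the algorithm converges as if it knew the labels.

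**Lemma 3.1** *Let $C_0\subset\dots\subset C_n$ be separable labeled subsets of $U$, whose labels need not be the true ones. Write $w_t=w(C_t)$ and $\Phi_t=\Phi(C_t)$. Suppose $C_{t+1}=C_t\cup\{x_t\}$, where $x_t$ minimizes $|w_t\cdot x|$ over $U$ and $|w_t\cdot x_t|<1-\epsilon$. If $\Phi_n-\Phi_0<1$, then*
$$n\le\min\{\epsilon^{-2},\;4\Phi_n/\epsilon+1\}.$$

*Proof:* Let $\alpha_t=1-|w_t\cdot x_t|>\epsilon$ and $g_t=\Phi_n-\Phi_t$. Adding $x_t$ moves its score by at least $\alpha_t$, so (1) gives
$$g_t-g_{t+1}\ge\alpha_t^2>\epsilon^2.\tag{3}$$
As $g_0<1$, this proves $n\le\epsilon^{-2}$.

Fix $t<n$. By (1), the scores of any example under $w_t$ and $w_n$ differ by less than $1$. So $w_t$ already classifies every $x\in C_n$ correctly, and
$$y(x)\,w_t\cdot x=|w_t\cdot x|\ge1-\alpha_t>0.$$
Thus $w_t/(1-\alpha_t)$ is feasible for $C_n$. It follows that $\Phi_t\ge(1-\alpha_t)^2\Phi_n$, and so $g_t\le2\alpha_t\Phi_n$. For $t+1<n$ we get
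$$\frac1{g_{t+1}}-\frac1{g_t}\ge\frac{\alpha_t^2}{g_t^2}\ge\frac1{4\Phi_n^2}.$$
Let $k=\lceil2\Phi_n/\epsilon\rceil$. If $n\le k$ we are done. Otherwise $g_k\le4\Phi_n^2/k\le2\epsilon\Phi_n$, and (3) gives $n-k\le2\Phi_n/\epsilon$. ■

**Theorem 3.2** *The algorithm of Figure 1 adds $O(Q(G,\epsilon))$ examples to $C$ in total. In particular, it holds an apparent coreset after $O(Q)$ queries. With probability at least $1-\delta$, the final hyperplane errs on at most an $\eta$ fraction of $U$. The expected total number of queries is*
$$O\Big(Q(G,\epsilon)+\frac{G^2}{\eta}\ln\frac2\delta\Big).$$

*Proof sketch:* Cut the run whenever $\lfloor\Phi\rfloor$ changes. There are at most $G^2+1$ pieces, and Lemma 3.1 bounds each one. Every error found by verification raises $\Phi$ by at least $1$, so there are at most $G^2+1$ verifications. The full proof is in Appendix A.1. ■

The analysis in [HRZ07] also covers a rule that queries *any* example with $|w(C)\cdot x|<1-\epsilon$. Their bound is tight for that rule, so choosing the closest example matters when $\epsilon\ll1/G^2$.

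**Lemma 3.3** *For $G\ge4$ and $\epsilon\le1/4$, there is a pool with $R/\rho^*\le G$ on which that rule can make $\Omega(G^2/\epsilon^2)$ queries.*

*Proof:* Let $B=G/4$ and take orthonormal vectors $u$ and $f_{ij}$. The pool consists of $x_\circ=u/B$ and
$$x_{ij}=(1-2i\epsilon)\,x_\circ+f_{ij},\qquad 1\le i\le\frac1{4\epsilon},\quad1\le j\le\frac{B^2}{\epsilon}.$$
All labels are positive. We have $R\le2$, and $2Bu$ is feasible, so $R/\rho^*\le G$.

Query $x_\circ$ and then the $x_{ij}$ in lexicographic order. When $x_{ij}$ is next, its score is $(1-2i\epsilon)\omega>0$, where $\omega=w(C)\cdot x_\circ$. Suppose this score is at least $1-\epsilon$. Then $\omega>1$, and all examples with a smaller first index have score above $1$. So they and $x_\circ$ have multiplier zero. An example with first index $i$ and multiplier $\lambda$ has score at least $1-\epsilon+\lambda$, so $\lambda\le\epsilon$. The $u$-coordinate of (2) now gives $B^2\omega\le(B^2/\epsilon)\,\epsilon$, a contradiction. Hence the rule allows every one of these queries. ■

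### 3.2 Related Work

For known labels, the bound $O(G^2/\epsilon)$ belongs to the theory of coresets and the Frank–Wolfe method [BC03; HRZ07; Cla10], and it is tight [GJ09]. The recurrence in Lemma 3.1 is the usual one from that theory. The potential $\Phi$ is familiar from online maximum margin learning [LL02]. Our addition is to measure progress against the end of the current piece instead of the unknown optimum.

Other work on active learning with margins concerns classification error. It includes bounds for log-concave distributions [BL13], guarantees for splitting the version space [GSS13], and settings where closest example sampling loses to passive learning [TCY23]. For emptying the margin, we know of no earlier dimension-free improvement on [HRZ07], and of no lower bound beyond the size of the coreset.

## 4 A Lower Bound for Every Query Strategy

**Theorem 4.1** *There is a constant $c>0$ with the following property. For all $G\ge48$ and $\epsilon\le1/64$, there is a pool of size and dimension polynomial in $G$ and $1/\epsilon$, and a distribution over its labelings, each with $R/\rho^*\le G$, on which every learner making at most $c\,Q(G,\epsilon)$ queries returns an apparent coreset with probability at most $3/8$.*

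### 4.1 The Hard Pool

The examples represent the vertices and edges of a graph, and the negative ones form a hidden path. Labeling a vertex of the path pulls all its outgoing edges slightly into the margin. Labeling the next edge of the path pulls in the next vertex. The margin cannot be emptied without the end of the path.

Set
$$B=G/6,\qquad m=\Big\lfloor\frac{\min\{B^2,1/\epsilon\}}{64}\Big\rfloor,\qquad N=2\Big\lfloor\frac{B^2}{4\epsilon}\Big\rfloor.$$
Then $1\le m\le N$ and $mN=\Theta(Q)$.

The graph has layers $0,\dots,m$. Layer $0$ is the single vertex $v_0=(0,1,1)$. Layer $i\ge1$ consists of the vertices $(i,a,b)$ with $a,b\in[N]$. For $i<m$, the vertex $(i,a,b)$ has one edge to $(i+1,b,b')$ for each $b'\in[N]$.

Take orthonormal vectors $u$ and $f_z$, with one $f_z$ for each vertex or edge $z$. The pool has $O(mN^3)$ examples:

$$x_\circ=u/B,\qquad x_{v_0}=f_{v_0},\qquad x_v=x_\circ+f_v\quad(v\ne v_0),$$

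and, for each edge $e=(v,v')$ leaving layer $i$,

$$x_e=\kappa_i\,x_\circ+\tfrac18x_v+\tfrac1{16}x_{v'}+f_e,\qquad\kappa_i=\tfrac{17}{16}-2(i+1)\epsilon\in\big[\tfrac{33}{32},\tfrac{17}{16}\big].$$

Let $j_0=1$, and draw $j_1,\dots,j_m$ independently and uniformly from $[N]$. The hidden path $P$ visits the vertices $v_i=(i,j_{i-1},j_i)$, starting from $v_0$. Its vertices and edges are labeled $-1$. All other examples, including $x_\circ$, are labeled $+1$.

### 4.2 Analysis

Theorem 4.1 follows from the next two lemmas.

**Lemma 4.2** *For every path $P$ we have $R/\rho^*\le G$, and every apparent coreset contains $x_{v_m}$.*

*Proof sketch:* Let $v_i$ be the last path vertex that is a support vector, and suppose $i<m$. The SVM could clear all edges leaving $v_i$ at once by increasing its $u$-coordinate. But there are only $N$ of them, and it is cheaper to lift the labeled ones separately. So the next path edge is outside the margin only if its score is negative. That pushes $v_{i+1}$ into the margin. The full proof is in Appendix A.2. ■

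**Lemma 4.3** *A learner making at most $mN/32$ queries asks for the label of $x_{v_m}$ with probability at most $3/8$.*

*Proof sketch:* Advancing one layer takes $\Omega(N)$ queries on average, and a guess further ahead succeeds with probability $O(1/N^2)$. The full proof is in Appendix A.3. ■

The verification term of Theorem 3.2 is also necessary.

**Corollary 4.4** *Let $G\ge48$, $\epsilon\le1/64$ and $\eta\le1/16$. Suppose that on every pool with $R/\rho^*\le G$, a learner returns an apparent coreset with error at most $\eta$, with probability at least $3/4$. Then on some such pool it makes $\Omega(Q(G,\epsilon)+G^2/\eta)$ queries in expectation.*

*Proof:* Theorem 4.1 gives the first term. For the second, let $k=\lfloor G^2/10\rfloor$ and $n=\lfloor k/(4\eta)\rfloor\ge4k$. Take the pool $u+f_1,\dots,u+f_n$, with a uniformly random set of $k$ negative examples. The vector $u-2\sum_{i\text{ negative}}f_i$ is feasible, so $(R/\rho^*)^2\le2+8k\le G^2$.

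The vector $w(C)$ gives the same score to all examples outside $C$. To make at most $\eta n\le k/4$ errors using at most $n/4$ queries, the learner must therefore find at least $3k/4$ negative examples. It finds at most $k/4$ in expectation, so it succeeds within this budget with probability at most $1/3$. ■

### 4.3 Related Work

Hiding a few negative examples, as in Corollary 4.4, is a standard device [Das05; HY15]. It does not make the margin hard to empty, since the hidden examples can look safe. Each fan of $N$ edges resembles the simplex examples used in coreset lower bounds [GJ09], and hidden paths are classical in lower bounds for local search [Ald83]. The decreasing weights $\kappa_i$ let us use these fans one after another. Each new fan makes the older ones unnecessary, which is why the number of queries can far exceed the size of a coreset.

## 5 Active Learning in Batches

The closest example rule waits for each label before choosing the next query. Lemma 3.1 does not require true labels, so we can guess them and check many guesses at once. In Figure 2, an inseparable set has $\Phi=\infty$.

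```
Algorithm BATCH CORESET SVM
INPUT:  pool U, parameter ε
OUTPUT: an apparent coreset C
begin
  C = ∅
  While C is not an apparent coreset
    S = C
    While Φ(S) < Φ(C) + 1 and min over U of |w(S)·x| < 1 − ε
      Add a minimizer x to S with the guessed label sign(w(S)·x)
    Query all of S \ C and add it to C with the true labels
  Return C
end
```
*Figure 2: Querying in batches. A score of zero is guessed positive.*

**Theorem 5.1** *The algorithm of Figure 2 uses $O(Q(G,\epsilon))$ labels in at most $G^2+1$ batches. Conversely, on the pool of Section 4.1, a learner using at most $N^2/8$ labels in at most $m/2$ batches returns an apparent coreset with probability at most $1/4$.*

*Proof sketch:* Every batch but the last raises $\Phi$ by at least $1$, either as planned or through a wrong guess. In the hard pool, one batch is unlikely to advance more than two layers. The full proof is in Appendix A.4. ■

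When $\epsilon\le1/G^2$ we have $m=\Theta(G^2)$ and $N^2=\Theta(Q/\epsilon)$. In this range the number of batches is optimal up to a constant, even among learners allowed $\Theta(1/\epsilon)$ times as many labels.

## 6 Structured Output Learning

Let a classifier score each output $y$ in a finite set by $w\cdot\Psi(x,y)$, as in [THJA04]. Let $R$ bound all the norms $\|\Psi(x,y)-\Psi(x,y')\|$. The vector $w(C)$ is now the shortest one under which the label of each example in $C$ beats every other output by at least $1$.

Replace $|w\cdot x|$ by the gap between the two highest scores on $x$, as in margin-based querying for structured outputs [RS06]. The margin of an example is at most its gap, with equality when the margin is positive. Also, (1) holds for each difference vector, so it bounds the change in the margin. These are the only properties used in Lemma 3.1. The upper bounds of Theorems 3.2 and 5.1 therefore hold unchanged, with no dependence on the number of outputs. The lower bounds apply through the special case $\Psi(x,y)=yx/2$.

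## 7 Conclusions

Not knowing the labels multiplies the worst-case cost of building a coreset by $\Theta(\min\{1/\epsilon,G^2\})$, even when it only has to be apparent. Querying the closest example attains this bound, and the active algorithm of [HRZ07] is optimal for its task at constant confidence.

Our lower bounds concern learners that return the SVM of a set of queried examples, with no restriction on the dimension. They do not rule out savings in low dimension, or for learners that output other classifiers.

## References

[Ald83] D. Aldous. Minimization algorithms and random walk on the $d$-cube. *Annals of Probability*, 11, 1983.

[BC03] M. Bădoiu and K. L. Clarkson. Smaller core-sets for balls. In *SODA*, 2003.

[BL13] M.-F. Balcan and P. M. Long. Active and passive learning of linear separators under log-concave distributions. In *COLT*, 2013.

[CCS00] C. Campbell, N. Cristianini, and A. J. Smola. Query learning with large margin classifiers. In *ICML*, 2000.

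[Cla10] K. L. Clarkson. Coresets, sparse greedy approximation, and the Frank–Wolfe algorithm. *ACM Transactions on Algorithms*, 6(4), 2010.

[Das05] S. Dasgupta. Analysis of a greedy active learning strategy. In *NIPS 17*, 2005.

[GJ09] B. Gärtner and M. Jaggi. Coresets for polytope distance. In *SoCG*, 2009.

[GSS13] A. Gonen, S. Sabato, and S. Shalev-Shwartz. Efficient active learning of halfspaces: an aggressive approach. *JMLR*, 14, 2013.

[HRZ07] S. Har-Peled, D. Roth, and D. Zimak. Maximum margin coresets for active and noise tolerant learning. In *IJCAI*, 2007.

[HY15] S. Hanneke and L. Yang. Minimax analysis of active learning. *JMLR*, 16, 2015.

[LL02] Y. Li and P. M. Long. The relaxed online maximum margin algorithm. *Machine Learning*, 46, 2002.

[RS06] D. Roth and K. Small. Margin-based active learning for structured output spaces. In *ECML*, 2006.

[SC00] G. Schohn and D. Cohn. Less is more: active learning with support vector machines. In *ICML*, 2000.

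[TCY23] A. Tifrea, J. Clarysse, and F. Yang. Margin-based sampling in high dimensions: when being active is less efficient than staying passive. In *ICML*, 2023.

[THJA04] I. Tsochantaridis, T. Hofmann, T. Joachims, and Y. Altun. Support vector machine learning for interdependent and structured output spaces. In *ICML*, 2004.

[TK02] S. Tong and D. Koller. Support vector machine active learning with applications to text classification. *JMLR*, 2:45–66, 2002.

## A Appendix: Full Proofs

### A.1 Full Proof of Theorem 3.2

Let $K=\lfloor G^2\rfloor+1\ge2$. By (1), adding a misclassified example raises $\Phi$ by at least $1$. So there are at most $K$ verifications.

Group the successive working sets by the value of $\lfloor\Phi\rfloor$. There are at most $K$ groups. Within a group, each set arises from the previous one by the closest example rule. By Lemma 3.1, the number of working sets is at most
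$$K\big(1+\min\{\epsilon^{-2},\,4G^2/\epsilon+1\}\big)=O(Q).$$
The first verification begins with an apparent coreset, and until then every queried example has been added to $C$.

A hypothesis with error above $\eta$ on $U$ has error above $\eta$ on $U\setminus C$. It passes the $k$-th verification with probability at most $(1-\eta)^{T_k}\le\delta/(2k^2)$. These probabilities sum to less than $\delta$.

It remains to count verification queries. Put $T=T_K$ and $p=(\ln K)/(4T)\le1/8$. A verification whose hypothesis has error at least $p$ on $U\setminus C$ uses at most $1/p$ queries in expectation. Any other verification ends the algorithm with probability at least
$$(1-p)^T\ge\exp(-2pT)=K^{-1/2},$$
so there are at most $\sqrt K$ of these in expectation. The expected number of verification queries is therefore at most
$$\frac Kp+\sqrt K\,T=O\Big(\frac{KT}{\ln K}\Big)=O\Big(\frac{G^2}\eta\ln\frac2\delta\Big).\qquad■$$

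### A.2 Full Proof of Lemma 4.2

Every example has norm at most $2$. Consider
$$w^*=2Bu-f_{v_0}-3\sum_{z\in P,\ z\ne v_0}f_z,$$
where $z$ ranges over vertices and edges. It gives score $2$ to $x_\circ$ and to the vertices off the path, and score $-1$ to the path vertices. Edges off the path have score at least $\frac{33}{16}-\frac3{16}>1$. Path edges have score at most $\frac{17}8-\frac3{16}-3<-1$. So $w^*$ is feasible. Since $\|w^*\|^2=4B^2+1+18m\le9B^2$, we get $R/\rho^*\le6B=G$.

Now let $C$ be an apparent coreset, and let $w=w(C)$, so that $\|w\|\le3B$. Write
$$\omega=w\cdot x_\circ\le3,\qquad s_z=w\cdot x_z,\qquad w_z=w\cdot f_z.$$
No score lies strictly between $-(1-\epsilon)$ and $1-\epsilon$, and $1-\epsilon\ge\frac{63}{64}$. By construction, $s_{v_0}=w_{v_0}$ and $s_v=\omega+w_v$ for $v\ne v_0$. For an edge $e=(v,v')$ leaving layer $i$, write $\kappa_e=\kappa_i$. Then
$$s_e=\kappa_e\omega+\tfrac18s_v+\tfrac1{16}s_{v'}+w_e.\tag{4}$$
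Reading off the coordinates of (2) gives
$$w_e=y_e\lambda_e,\qquad w_v=y_v\lambda_v+\tfrac18\sum_{e\text{ leaving }v}w_e+\tfrac1{16}\sum_{e\text{ entering }v}w_e,\tag{5}$$
$$B^2\omega=\lambda_\circ+\sum_e\kappa_ew_e+\sum_{v\ne v_0}w_v.\tag{6}$$
By (5), $w_z\ge0$ for all $z\notin P$, and $w_e\le0$ for all path edges.

**Step 1: $\omega\ge1-\epsilon$.** At most $2m$ terms in (6) are negative. By Cauchy–Schwarz and $m\le B^2/64$,
$$B^2\omega\ge-\tfrac{17}{16}\sqrt{2m}\cdot3B\ge-0.57B^2.$$
Since $\omega$ is a score, this forces $\omega\ge1-\epsilon$. Every vertex off the path then has $s_v\ge\omega\ge1-\epsilon$.

**Step 2: path vertices with positive score.** We use the following observation twice.

$(*)$ *If $e=(v,v')\notin P$ has $s_v\ge1-\epsilon$ and $s_{v'}\ge-1$, then $\lambda_e=0$.*

Indeed, (4) gives $s_e\ge(\frac{33}{32}+\frac18)\frac{63}{64}-\frac1{16}>1$.

Let $v\in P$ have $s_v>0$, and hence $s_v\ge1-\epsilon$. Each edge at $v$ that is not in $P$ has its other end off the path, so $(*)$ applies to it. All terms in the formula (5) for $w_v$ are thus nonpositive. Therefore
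$$w_v\le0,\quad\text{and}\quad w_v\le\tfrac1{16}w_e\ \text{ if $e$ is the path edge entering $v$.}\tag{7}$$
It follows that every path vertex has $s_v\le\omega$, and that $s_{v_0}$ is not positive.

**Step 3: the other path vertices.** A path edge has either $w_e=0$ or $s_e=-1$. In the second case, (4) gives $w_e\ge-1-\frac54\omega\ge-\frac{19}4$. By (5), a path vertex with $\lambda_v=0$ therefore has
$$s_v\ge w_v\ge-\tfrac3{16}\cdot\tfrac{19}4=-\tfrac{57}{64},$$
which forces $s_v\ge1-\epsilon$.

Call a path vertex *pinned* if $\lambda_v>0$. A pinned vertex belongs to $C$ and has $s_v=-1$. All other vertices have score at least $1-\epsilon$, so $v_0$ is pinned. By $(*)$, an edge off the path has a positive multiplier only if it leaves a pinned vertex.

Let $v_i$ be the last pinned vertex. If $i=m$ we are done, so suppose $i<m$.

**Step 4: $\omega$ is too small to clear the edges leaving $v_i$.** Put $\sigma_k=(\kappa_k+\frac1{16})\omega-\frac18$. By (4), an edge $e\notin P$ leaving a pinned vertex $v_k$ satisfies
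$$s_e\ge\sigma_k+\lambda_e.\tag{8}$$
We claim that $\sigma_i<1-\epsilon$. If not, then $(\frac98-2\epsilon)\omega\ge\frac98-\epsilon$, so $\omega>1$. This restricts the multipliers of the positive examples:

- The example $x_\circ$ and the vertices off the path have score above $1$, and so have multiplier zero.
- For $k<i$ we have $\sigma_k\ge\sigma_i+2\epsilon>1$. The positive edges leaving $v_k$ have multiplier zero.
- By (8), each positive edge leaving $v_i$ has multiplier at most $\epsilon$.

These multipliers thus sum to at most $N\epsilon$. Every example has $u$-coordinate between $0$ and $5/(4B)$, so (2) gives
$$B^2\omega\le\tfrac54N\epsilon\le\tfrac58B^2.$$
This contradicts $\omega>1$ and proves the claim. Since $\kappa_i+\frac1{16}\ge\frac{35}{32}$, the claim also gives $\omega<\frac{36}{35}$.

**Step 5: the next vertex lies in the margin.** Let $v'=v_{i+1}$ and $e=(v_i,v')$. The vertex $v'$ is not pinned, so $1-\epsilon\le s_{v'}\le\omega$. As $w_e\le0$, equation (4) gives $s_e\le\sigma_i<1-\epsilon$. This forces $s_e\le-(1-\epsilon)$. Using (4) again,
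$$w_e\le s_e-\kappa_i\omega+\tfrac18\le-2(1-\epsilon)+\tfrac18<-1.$$
Now (7) yields
$$s_{v'}=\omega+w_{v'}<\tfrac{36}{35}-\tfrac1{16}<\tfrac{63}{64}\le1-\epsilon,$$
a contradiction. Hence $i=m$ and $x_{v_m}\in C$. ■

### A.3 Full Proof of Lemma 4.3

Fix the learner's random choices. The label of $x_\circ$ is known, and an edge is negative exactly when both its ends are. So we may assume that the learner queries only vertices, and is stopped after at most $T=mN/16$ queries.

We run it against a modified oracle that keeps a *frontier* $i$, initially $0$. The oracle answers truthfully in layers up to $i+1$, and answers "positive" in all deeper layers. A query to one of the $N$ successors of $v_i$ is a *trial*. The frontier advances by one when a trial hits $v_{i+1}$, or after $N/2$ failed trials at the current frontier.

Condition on the answers so far and on $j_1,\dots,j_i$. Then $j_{i+1}$ is uniform over more than $N/2$ untried values, and $j_{i+2},\dots,j_m$ are independent of it and of each other, and uniform. So the next answer is false with probability at most $2/N^2$. The probability that any answer is false is at most $2T/N^2=m/(8N)\le1/8$.

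If no answer is false, this run equals the true run. If that run queries $v_m$, the frontier reaches $m$. It remains to bound the probability of reaching $m$.

Call a layer *quick* if the frontier leaves it after at most $N/8$ trials. When the frontier arrives at $i$, the value $j_{i+1}$ is uniform, and the sequence of trials that will be made until a hit is already determined. So each layer is quick with probability at most $1/8$. Reaching $m$ within $T$ queries requires at least $m/2$ quick layers. By Markov's inequality this has probability at most $1/4$. The total is at most $1/8+1/4=3/8$. ■

### A.4 Full Proof of Theorem 5.1

*Upper bound.* Within one batch, all the sets $S$ except possibly the last satisfy the hypotheses of Lemma 3.1, with $\Phi_n<G^2+1$. A batch therefore has $O(\min\{\epsilon^{-2},G^2/\epsilon\})$ examples.

If all its guesses are right, then either the algorithm stops or $\Phi(C)$ grows by at least $1$. Otherwise, let $x$ be the first wrong guess, and let $S$ be the set just before it. This set is correctly labeled, and $y(x)\,w(S)\cdot x\le0$. By (1), $\Phi(C)$ again grows by at least $1$. So there are at most $G^2+1$ batches, and $O(Q)$ labels in all.

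*Lower bound.* As in A.3, take a deterministic learner that is stopped after at most $N^2/4$ vertex queries. In batch $t$, let a modified oracle answer truthfully in layers below $2t$, and answer "positive" elsewhere.

The queries of batch $t$ are then independent of $j_{2t-1},\dots,j_m$. Each one is answered falsely with probability at most $1/N^2$. So with probability at least $3/4$, no answer is false. In that event the run equals the true run, and it never queries $v_m$, because $m\ge2t$ in every batch. By Lemma 4.2, the learner does not return an apparent coreset. ■
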